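# Learning Kernel Densities on Unlabeled Graphs in Polynomial Time at Every Constant Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a polynomial-time algorithm for learning kernel densities on unlabeled graphs. A graph is drawn from such a density by choosing one of several unknown centers, perturbing its edges, deleting some nodes, and forgetting all node names. Samples cannot be averaged edge by edge without aligning them. For sparse graphs, alignment is believed to be intractable below Otter's threshold, even when the center is known. We show that alignment is unnecessary. Suppose each center is an arbitrary low-degree graph on $n$ nodes plus random edges of at least polylogarithmic average degree, and each mixture weight is at least $\varepsilon$. At every constant noise level, we recover all centers exactly and the density to $L_1$ error $\varepsilon$, in time $\mathrm{poly}(n/\varepsilon)$. The main tool is a random complex reweighting under which polynomial graph features become exactly unbiased. With signal level $\rho$ the cost is $(n/\varepsilon)^{O(\log(2/\rho))}$, and we prove that this exponent has the optimal order for recovering sparse centers under heavy noise. We also prove that kernel density estimates centered at the data need exponentially many samples.

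## 1 Introduction

Many datasets are collections of graphs with no correspondence between their nodes. A probability density on such a collection describes which graphs are normal, and is a natural basis for graph-level anomaly detection. Wang et al. (2025) proposed to learn it with LGKDE, which combines node embeddings, maximum mean discrepancy (MMD), kernel density estimation (KDE), and graph perturbations. Their convergence analysis lets the sample size grow with the trained parameters held fixed. It leaves open how much data and computation are needed as the graphs grow.

This paper addresses the question behind that proposal: **can a kernel density on unlabeled graphs be learned in polynomial time?** Our kernel is the law of a random perturbation, so the estimate is a true probability distribution. Our target is a mixture of such kernels with unknown centers and weights, the graph counterpart of a Gaussian mixture.

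The standard approaches each have a limitation: i) a KDE centered at the data needs exponentially many samples (Theorem 4.5); ii) minimum-distance selection (Yatracos, 1985) needs few samples, but searches exponentially many candidates; and iii) aligning and averaging relies on graph matching, which for sparse graphs is known to be efficient only above a constant correlation threshold.

We introduce an estimator, LiftKDE, that avoids all three. It removes the noise from a mean embedding of node features, and then inverts that embedding. Our contributions are as follows.

- We learn mixtures of polynomially many smoothed centers in polynomial time, at every constant level of edge noise and node deletion (Theorem 4.1). To our knowledge this is new even for a single sparse Erdős–Rényi center.
- We show how to evaluate polynomial features of a hidden graph without bias from one perturbed copy (Theorem 4.2). This step holds for every graph.
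- We determine the sample complexity of recovering a sparse center under heavy noise. It is $n^{\Theta(\log(1/\rho))}$, and our running time is polynomial in it (Theorem 4.4).

## 2 Related Work

### 2.1 Density Estimation on Graphs

LGKDE represents a graph by the kernel mean embedding (Gretton et al., 2012) of its node embeddings. We keep this representation, with fixed polynomial features, and use none of the theorems of Wang et al. (2025). Our kernel is a version of the binary kernel of Aitchison and Aitken (1976), taken modulo isomorphism. When nodes are labeled, a center can be estimated directly from noisy copies (Le et al., 2018).

### 2.2 Graph Matching and Reconstruction

Without labels, earlier methods align the samples first. Josephs et al. (2021) match, average, and threshold. McGregor and Sengupta (2024) recover $G(n,1/2)$ from $O(\log n)$ noisy subgraphs at constant noise. Their search takes super-exponential time, and they pose running time as a direction for future work.

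Efficient matching has a well-studied barrier. Let $\alpha\approx0.338$ be Otter's constant. Two Erdős–Rényi graphs can be matched in polynomial time when their squared correlation exceeds $\alpha$ (Mao et al., 2023; see Cheng et al., 2026, for a faster algorithm). Any constant correlation suffices at degree $n^{\Omega(1)}$ (Ding and Li, 2023). For sparse graphs below $\alpha$, low-degree lower bounds indicate that even detecting correlation is hard (Ding et al., 2023). In a Gaussian model, Even and Ganassali (2025) give evidence that additional graphs move the computational threshold for alignment by at most logarithmic factors.

**Bridging Density Estimation and Orbit Recovery.** In orbit recovery, one estimates invariants of a signal without estimating the transformations applied to it (Perry et al., 2019; Bandeira et al., 2023). We follow this strategy for the symmetric group, using invariants of logarithmic degree. Several ingredients come from earlier work:

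- Signed rooted tree counts, computed by color coding (Alon et al., 1995), are the node signatures of Mao et al. (2023). Their Gaussian behavior is in the spirit of Janson (1994).
- Adding imaginary noise to cancel Gaussian measurement error is due to Stefanski (1989) and Novick and Stefanski (2002). Our lift is a bounded, sparse analogue for binary noise and deletions.
- Our decoder is a form of Jennrich's algorithm (Harshman, 1970), applied to tensor powers as in Bhaskara et al. (2014).
- Our lower bound uses the fact that low-order terms of a log-partition function are connected subgraph counts, as in Patel and Regts (2017).

## 3 Methodology

### 3.1 Problem Definition

We identify a graph with its adjacency matrix. Fix $p\in(0,1/2]$ and put $d=np(1-p)$.

**Kernel.** Let $\rho,\eta\in(0,1]$ and $r\in[0,p]$. For a graph $A$ on $[n]$, the kernel $\mathsf Q(\cdot\mid A)$ is the law of the following procedure, in which all choices are independent.

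1. Each pair keeps its state with probability $\rho$, and is otherwise redrawn as $\mathrm{Bernoulli}(r)$. Call the result $Y$.
2. Each node survives with probability $\eta$.
3. The output is the isomorphism class of the subgraph of $Y$ induced by the survivors.

Thus $\mathbb E[Y_e\mid A]=q+\rho A_e$, where $q=(1-\rho)r$. The choice $r=0$ gives edge deletion, and $r=p$ gives the usual correlated Erdős–Rényi noise. Write $\beta=\min(\rho,\eta)$.

**Target.** We observe $N$ independent samples from
$$f^*=\sum_{j=1}^M w_j\,\mathsf Q(\cdot\mid A_j),\qquad w_j\ge\varepsilon,\quad \sum_jw_j=1,$$
where $0<\varepsilon\le1/2$. The centers are *smoothed*: $A_j=H_j\cup G_j$. The base graphs $H_j$ are arbitrary graphs on $[n]$ of maximum degree at most $\Delta$, where $\Delta\ge1$. The $G_j\sim G(n,p)$ are drawn independently, after the base graphs and weights are fixed. Some assumption on the centers is needed for exact recovery, since telling one long cycle from two takes $e^{\Omega(n)}$ samples (McGregor and Sengupta, 2024).

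The learner knows $n,p,\varepsilon$ and the kernel. It does not know $M$, the weights, or the base graphs. Throughout,
$$z=n/\varepsilon,\qquad \Lambda=\log z .$$
Let $\mathcal X=[M]\times[n]$ be the set of all nodes of all centers, so $|\mathcal X|\le z$. From now on $A$ denotes the disjoint union of the centers, unless stated otherwise. We write $w_x$ for the weight of the center containing $x$.

### 3.2 Overview of the LiftKDE Framework

The method has three components: (1) polynomial signatures that give different nodes of $\mathcal X$ almost orthogonal vectors; (2) a complex lift that estimates moments of these signatures without bias; and (3) a spectral decoder that reads the nodes, edges, and weights from the moments. No node of any sample is ever identified.

### 3.3 Learning the Graph Density

#### 3.3.1 Node Signatures

Set
$$\ell=\lceil6\log_2\Lambda\rceil,\quad K=2^\ell,\quad k=3\ell+2,\quad m=\Big\lceil\frac{23\Lambda}{\log(\Lambda/2)}\Big\rceil .$$
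Take a path $v_0v_1\cdots v_{2\ell+2}$ rooted at $v_0$. For each $i\in[\ell]$, attach one leaf to either $v_{2i-1}$ or $v_{2i}$. This gives a family $\mathcal T$ of $K$ rooted trees, each with $k$ edges, root degree one, and maximum degree three. The end of the path is the unique deepest vertex. Hence the trees are pairwise non-isomorphic as rooted trees, and have no nontrivial rooted automorphisms.

Let $\mathrm{Emb}(T,x)$ be the set of injective maps from $V(T)$ to the center containing $x$ that send the root to $x$. These maps need not send edges to edges. For weights $(X_e)$ on pairs, put $X_\phi=\prod_{ab\in E(T)}X_{\phi(a)\phi(b)}$. With $\bar A_e=(A_e-p)/\sqrt d$, define
$$\psi_T(x)=\sum_{\phi\in\mathrm{Emb}(T,x)}\bar A_\phi,\qquad \psi(x)=K^{-1/2}\big(\psi_T(x)\big)_{T\in\mathcal T},\qquad \Psi_x=\psi(x)^{\otimes m}.$$

Draw $g\sim\mathcal N(0,I_K)$ once. We will estimate four moments:
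$$\begin{aligned}
\boldsymbol\mu&=\sum_xw_x\Psi_x,&\mathbf S&=\sum_xw_x\Psi_x\Psi_x^\top,\\
\mathbf S_g&=\sum_xw_x\big(g^\top\psi(x)\big)\Psi_x\Psi_x^\top,\qquad&\mathbf C&=\sum_{x,y}w_xA_{xy}\Psi_x\Psi_y^\top .
\end{aligned}\tag{1}$$
Up to scale, $\boldsymbol\mu$ and $\mathbf S$ are mean embeddings of the node signatures for polynomial kernels.

#### 3.3.2 Complex Lift of a Perturbed Graph

Let $R=1+2/\beta$, and let $J\ge1$ be an integer. The algorithm uses $J=2m+2$. Put $\theta_a=2\pi a/(2J+1)$ for $0\le a\le2J$. For real $u$ with $|u|\le1/\beta$, let $\nu_u$ give the point $Re^{\mathrm i\theta_a}$ the mass
$$\frac1{2J+1}\Big(\beta|u|+2u\sum_{l=1}^JR^{-l}\cos(l\theta_a)\Big),\tag{2}$$
and put the remaining mass at $0$.

Given a sample, independently draw a weight $W_e\sim\nu_{(Y_e-q)/\rho}$ for each pair of surviving nodes. Also draw $\xi_v\sim\nu_{1/\eta}$ for each surviving node. For the analysis, we set $\xi_v=0$ at deleted nodes and define $W_e$ by the same rule on all pairs. Put $\bar W_e=(W_e-p)/\sqrt d$.

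Next draw $2m+1$ independent uniform colorings of the nodes with $k+1$ colors, indexed by $i=0,\dots,2m$. A map $\phi$ is *$i$-colorful* if coloring $i$ is injective on its image. This has probability $\kappa=(k+1)!/(k+1)^{k+1}\ge e^{-k-1}$. Define
$$\hat\psi^{(i)}_T(v)=\frac1\kappa\sum_{\substack{\phi\in\mathrm{Emb}(T,v)\\ i\text{-colorful}}}\bar W_\phi\prod_{a\ne\mathrm{root}}\xi_{\phi(a)},\qquad \hat\psi^{(i)}(v)=K^{-1/2}\big(\hat\psi_T^{(i)}(v)\big)_T .$$
Let $\hat\Psi_v=\bigotimes_{i=1}^m\hat\psi^{(i)}(v)$ and $\hat\Psi'_v=\bigotimes_{i=m+1}^{2m}\hat\psi^{(i)}(v)$. The statistics of one sample are
$$\sum_v\xi_v\hat\Psi_v,\quad \sum_v\xi_v\hat\Psi_v\hat\Psi_v'^\top,\quad \sum_v\xi_v\big(g^\top\hat\psi^{(0)}(v)\big)\hat\Psi_v\hat\Psi_v'^\top,\quad \sum_{u\ne v}\xi_u\xi_vW_{uv}\hat\Psi_u\hat\Psi_v'^\top .\tag{3}$$
No complex conjugates appear. Terms involving a deleted node vanish, and the sums do not depend on node names. They can therefore be computed from the unlabeled sample.

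#### 3.3.3 Spectral Decoding

**Algorithm 1 (LiftKDE).**

1. Average (3) over the samples, take real parts, and symmetrize the matrices. Call the results $\hat{\boldsymbol\mu},\hat{\mathbf S},\hat{\mathbf S}_g,\hat{\mathbf C}$.
2. Diagonalize $\hat{\mathbf S}_g$. Create one node for each unit eigenvector $\hat e$ in the eigenbasis whose eigenvalue exceeds $z^{-6}/2$ in absolute value.
3. Join $\hat e$ and $\hat e'$ when $|\hat e^\top\hat{\mathbf C}\hat e'|>z^{-3}$. Let the $\hat A_j$ be the connected components.
4. Choose a node $\hat e$ of $\hat A_j$ and set $\hat w_j\propto(\hat e^\top\hat{\boldsymbol\mu})^2/(\hat e^\top\hat{\mathbf S}\hat e)$.
5. Return $\hat f=\sum_j\hat w_j\,\mathsf Q(\cdot\mid\hat A_j)$.

### 3.4 Computational Complexity

Each $\hat\psi_T^{(i)}$ is computed by message passing from the leaves of $T$ to its root. A message records the total weight of colorful embeddings of a subtree, for a given image of its root and a given color set. This takes $O(k3^kn^2)$ operations. The vectors $\Psi_x$ have dimension $K^m=z^{O(1)}$. The total cost is $Nz^{O(1)}$ arithmetic operations, and eigenvectors are needed only to accuracy $z^{-O(1)}$.

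## 4 Theoretical Analysis

This section states the learning guarantee, its two ingredients, and two lower bounds. All proofs are in Appendix A.

**Theorem 4.1 (Polynomial-Time Learning).** *There are absolute constants $C_0,C_1,n_0$ with the following property. Suppose $n\ge n_0$ and $d\ge(\Delta\Lambda)^{C_0}$, and let*
$$N=\big\lceil(n/\varepsilon)^{C_1\log(2/\beta)}\big\rceil .$$
*Algorithm 1 runs in time $N^{O(1)}$. With probability at least $1-1/n$ over the centers, the samples, and its own randomness, it returns $M$ components which, after reordering, satisfy*
$$\hat A_j\cong A_j\ \text{ for all }j,\qquad \|\hat f-f^*\|_1\le\sum_j|\hat w_j-w_j|\le\varepsilon .$$

For comparison, take one Erdős–Rényi center of polylogarithmic degree, with $\eta=1$ and $r=p$. Two samples have correlation $\rho^2$, so known pairwise matching algorithms need $\rho>\alpha^{1/4}\approx0.76$. For $\rho<\sqrt\alpha\approx0.58$, matching a sample even to the true center is believed to be hard. Theorem 4.1 covers every constant $\rho>0$. At $p=1/2$ and constant noise, it also gives polynomial time in both models of McGregor and Sengupta (2024), at the price of polynomially many samples.

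**Theorem 4.2 (Exact Denoising).** *Formula (2) defines a probability distribution, with $\nu_u(\mathbb C\setminus\{0\})=\beta|u|$. Let $(W,\xi)$ be the lift of a perturbed copy of an arbitrary graph $A$. Every polynomial $F$ of degree at most $J$ in each variable satisfies*
$$\mathbb E\,F(W,\xi)=F(A,\mathbf 1).$$

The real correction $(Y_e-q)/\rho$ has this property for multilinear polynomials, but products of signatures reuse edges. The lift corrects all powers at once, using sparse weights whose size does not depend on $J$. This preserves the exact low-rank structure of (1).

**Theorem 4.3 (Separation of Signatures).** *Under the assumptions of Theorem 4.1, with probability $1-O(z^{-3})$, all centers are connected and all distinct $x,y\in\mathcal X$ satisfy*
$$\tfrac12\le\|\psi(x)\|^2\le2,\qquad|\psi(x)^\top\psi(y)|\le1/\Lambda .$$

The theorem concerns the clean centers, so it involves no noise threshold. Trees with $k=O(\log\Lambda)$ edges give correlations at most $2/\Lambda$, and the $m$-th tensor power reduces these to $z^{-23}$. Each statistic involves only $O(mk)=O(\Lambda)$ edges, and each edge costs a factor $(2/\beta)^{O(1)}$ in variance. This explains the sample size in Theorem 4.1.

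**Theorem 4.4 (Optimality of the Exponent).** *Let $M=1$ and $A\sim G(n,p)$, with $\log^2n\le d\le e^{\sqrt{\log n}}$ and $\rho\le d^{-3}$. For large $n$, every estimator that recovers $A$ up to isomorphism with probability at least $1/2$ needs*
$$N\ge n^{\log(1/\rho)/25}.$$

When $\eta=1$ and the hypotheses of both theorems hold, the sample complexity of recovering the center is therefore $n^{\Theta(\log(1/\rho))}$. The lower bound allows unlimited computation. It concerns recovery of the center, and does not apply to approximation in $L_1$ alone.

The next result shows why the centers must be learned. Write $\mathsf Q_\tau$ for the kernel with $\rho=\tau$, $\eta=1$, and $r=p$.

**Theorem 4.5 (Failure of Data-Centered KDE).** *For each fixed $\rho\in(0,1)$ there are $c,C>0$ with the following property. Let $A\sim G(n,p)$ with $d\ge C\log n$, and draw $Y_1,\dots,Y_N$ from $f^*=\mathsf Q_\rho(\cdot\mid A)$, where $N\le e^{cnd}$. With probability $1-o(1)$, every mixture $\tilde f$ of the kernels $\mathsf Q_\tau(\cdot\mid Y_i)$, over $i\le N$ and $\tau\in[0,1]$, satisfies $\|\tilde f-f^*\|_1\ge2-o(1)$.*

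This includes multi-scale estimators whose bandwidths and mixture weights depend on the data.

Finally, the learned centers can be used to detect anomalies. For graphs on $[n]$, put $m_0=\binom n2p(1-p)$ and define
$$\langle G,G'\rangle=\frac1{m_0}\sum_e(G_e-p)(G'_e-p),\qquad \mathrm{ov}(G,G')=\max_{\pi\in S_n}\langle G,\pi G'\rangle .$$

**Corollary 4.6 (Anomaly Detection).** *In Theorem 4.1, let the base graphs be empty, $\eta=1$, $r=p$, and $\varepsilon\ge n^{-O(1)}$. Fix $\rho>\sqrt\alpha$ and $\delta>0$. There is a detector with polynomial training and testing time that, with probability $1-o(1)$, accepts a fresh sample and rejects every graph $G$ on $[n]$ with $\max_j\mathrm{ov}(G,A_j)<\rho-\delta$.*

## 5 Conclusion

Kernel densities on unlabeled graphs with smoothed centers can be learned in polynomial time at every constant noise level. A mean embedding of node features can be denoised exactly and then inverted, so the barrier to graph matching does not obstruct learning. For recovering sparse centers under heavy noise, the resulting sample complexity is optimal up to a constant factor in the exponent.

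## A Theoretical Analysis Details

### A.1 Preliminaries and Definitions

Throughout, $n$ is sufficiently large, and hence so are $z$ and $\Lambda$. We use
$$\Lambda^6\le K\le2\Lambda^6,\qquad k=O(\log\Lambda),\qquad m=O(\Lambda/\log\Lambda),\qquad m\le\Lambda .$$
Unmarked matrix norms are operator norms. Let $\mathcal H$ be the edge set of the disjoint union of the base graphs. One combinatorial lemma controls both the clean signatures and their noisy estimates.

**Lemma A.1 (Overlap Bound).** *Let $d\ge(\Delta\Lambda)^{C_0}$ and $B\ge1$. Let $(X_e)$ be independent complex random variables, indexed by the pairs inside the centers, such that*

- *$|X_e|\le Bd^{-1/2}$ for $e\in\mathcal H$;*
- *$\mathbb EX_e=0$ and $\mathbb E|X_e|^j\le B^jd^{-j/2}(d/n)$ for $e\notin\mathcal H$ and all $j\ge2$.*

*Let $1\le h\le\Lambda^2$ and $x,y\in\mathcal X$, possibly equal.*

*(a) For every $T\in\mathcal T$, also when some factors are conjugated,*
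$$\sum_{\phi_1,\dots,\phi_h\in\mathrm{Emb}(T,x)}\Big|\mathbb E\prod_{i=1}^hX_{\phi_i}\Big|\le2B^{hk}h^{h/2}.$$

*(b) If $h=4t$, then*
$$\sum_{T_1,\dots,T_{2t}\in\mathcal T}\ \sum_{\substack{\phi_i\in\mathrm{Emb}(T_i,x),\ \phi_i'\in\mathrm{Emb}(T_i,y)\\ \phi_i\ne\phi_i'\text{ for all }i}}\Big|\mathbb E\prod_{i=1}^{2t}X_{\phi_i}X_{\phi_i'}\Big|\le2B^{hk}h^{h/2}K^t.$$

*Proof.* In (a), set $y=x$. Each term consists of $h$ embedded trees, which we call *copies*. Consider a nonzero term, and let $U$ be the union of their images. Every edge of $U$ outside $\mathcal H$ is used by at least two copies, by independence and centering.

**1. Weight of a pattern.** A *slot* is a non-root vertex of a copy. There are $hk$ slots. We number them $1,\dots,k$ within each copy, so they can be named before the trees are chosen.

A *cluster* is a connected component of $(V(U),E(U)\cap\mathcal H)$. It is *free* if it contains neither $x$ nor $y$. Each copy is connected and contains a root, so some edge of $U$ leaves each free cluster. That edge lies outside $\mathcal H$, so its endpoint in the cluster carries at least two slots. Hence a free cluster carries at least two slots, and if it carries exactly two, it is a single node. We call those two slots *partners*, and we call every slot without a partner *bad*.

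If there are $b$ bad slots and $V$ free clusters, then
$$V\le\frac{hk-b}2+\frac b3=\frac{hk}2-\frac b6 .$$

The *pattern* of a term records its trees, which slots and roots have equal images, and which edges of $U$ lie in $\mathcal H$. At most $n^V\Delta^b$ terms share a pattern. Indeed, we place one node of each free cluster in at most $n$ ways. At most $b$ non-root nodes remain, and each is reached along an edge of $\mathcal H$ in at most $\Delta$ ways.

After contracting the clusters, every free cluster is still connected to a root. So $U$ has at least $V$ edges outside $\mathcal H$. Since $d\le n$, each term is at most $B^{hk}d^{-hk/2}(d/n)^V$. One pattern therefore contributes at most
$$B^{hk}\Delta^bd^{V-hk/2}\le B^{hk}\big(\Delta d^{-1/6}\big)^b.\tag{4}$$

**2. Structure of the partners.** Let $a,a'$ be partners. No edge of $E(U)\cap\mathcal H$ touches their common image, and only their two copies pass through it. Both copies therefore use every edge of $U$ at that node. Thus the tree neighbors of $a$ and of $a'$ have the same set of images. In particular, if a neighbor of $a$ has a partner, that partner is a neighbor of $a'$.

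A *piece* is a connected component of the non-bad slots of one copy. We have shown that the partner map sends each piece isomorphically onto another piece.

Call a copy *clean* if it has no bad slot. Its $k$ slots form one piece, because the root has degree one. Pieces of unclean copies have fewer than $k$ slots, so clean copies are partnered with clean copies. Two such copies have the same image. Its only node in $\{x,y\}$ is the root of both. The trees are pairwise non-isomorphic and have no rooted automorphisms, so the two copies are the same embedding of the same tree.

An unclean copy with $b'\ge1$ bad slots has at most $1+2b'\le3b'$ pieces, since degrees are at most three. The unclean copies thus have at most $3b$ pieces in total.

**3. Number of patterns.** A pattern with $b$ bad slots is determined by the following data.

- For each bad slot: its name, a representative of its image (a bad slot, $x$, or $y$), and whether the edge to its parent lies in $\mathcal H$. There are at most $(2(hk+2)^2)^b$ choices. This records all edges of $U$ in $\mathcal H$, since they touch no slot with a partner.
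- The perfect matching of the clean copies. There are at most $h^{h/2}$ choices.
- The trees, which we count below.
- The partner map on the pieces of unclean copies. On one piece, it is determined by the partner of one slot and, at each slot, one of at most six maps between neighborhoods. There are at most $(hk6^k)^{3b}$ choices.

In (a) the trees are fixed. In (b), join two indices in $[2t]$ when a clean copy of one is matched with a clean copy of the other. Joined indices have the same tree. The two copies of one index cannot be matched with each other, because $\phi_i\ne\phi_i'$. So every isolated index has an unclean copy, and there are at most $b$ isolated indices. The graph on the indices has at most $t+b$ components, which leaves at most $K^{t+b}$ choices of trees.

Set
$$\omega=2(hk+2)^2(hk6^k)^3K\Delta d^{-1/6}.$$
By (4), the sums in (a) and (b) are at most $B^{hk}h^{h/2}\sum_{b\ge0}\omega^b$ and $B^{hk}h^{h/2}K^t\sum_{b\ge0}\omega^b$, respectively. Each of $h,k,6^k,K$ is at most $\Lambda^{O(1)}$. Hence $\omega\le1/2$ when $C_0$ is a large enough absolute constant. ∎

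### A.2 Proof of Theorem 4.2 (Exact Denoising)

Since $2\sum_{l\ge1}R^{-l}=2/(R-1)=\beta$, the masses in (2) are nonnegative. For $1\le j,l\le J$, orthogonality of characters gives
$$\sum_ae^{\mathrm ij\theta_a}=0,\qquad \frac1{2J+1}\sum_ae^{\mathrm ij\theta_a}\cos(l\theta_a)=\tfrac12\mathbf 1\{j=l\}.$$
The first identity shows that the masses sum to $\beta|u|\le1$. The two together give
$$\int\zeta^j\,d\nu_u(\zeta)=R^j\cdot2uR^{-j}\cdot\tfrac12=u\qquad(1\le j\le J).$$
Therefore
$$\mathbb EW_e^j=\mathbb E\frac{Y_e-q}{\rho}=A_e=A_e^j,\qquad\mathbb E\xi_v^j=\eta\cdot\eta^{-1}=1.$$
For fixed $A$, all the variables $W_e$ and $\xi_v$ are independent. The claim follows for monomials, and then for $F$ by linearity. ∎

### A.3 Proof of Theorem 4.3 (Separation of Signatures)

**1. Distinct embeddings.** The variables $\bar A_e$ satisfy the hypotheses of Lemma A.1 with $B=1$, because $\mathbb E|A_e-p|^j\le p(1-p)=d/n$ for $e\notin\mathcal H$ and $j\ge2$. Define
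$$\Xi(x,y)=\frac1K\sum_{T}\ \sum_{\substack{\phi\in\mathrm{Emb}(T,x),\ \phi'\in\mathrm{Emb}(T,y)\\ \phi\ne\phi'}}\bar A_\phi\bar A_{\phi'} .$$
Take $t=\lceil5\Lambda/\log\Lambda\rceil\le\Lambda$. Part (b) of the lemma gives $\mathbb E\,\Xi(x,y)^{2t}\le2(16t^2/K)^t$. By Markov's inequality,
$$\mathbb P\big(|\Xi(x,y)|>1/\Lambda\big)\le2(16/\Lambda^2)^t\le2\Lambda^{-t}\le2z^{-5}.$$
Take a union bound over at most $z^2$ pairs. For $x\ne y$ we have $\Xi(x,y)=\psi(x)^\top\psi(y)$, which proves the inner product bound.

**2. Equal embeddings.** We have
$$\|\psi(x)\|^2=\Xi(x,x)+\frac1K\sum_T\sum_{\phi\in\mathrm{Emb}(T,x)}\bar A_\phi^2 .$$
Each row sum $\sum_y\bar A_{xy}^2$, taken within a center, has independent terms in $[0,1/d]$. Its mean is within $(\Delta+1)/d$ of $1$. By Chernoff's bound, all row sums lie within $1/\Lambda$ of $1$, except with probability $2z\exp(-\Omega(d/\Lambda^2))\le z^{-3}$.

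Sum over the images of the non-root vertices of $T$, removing one leaf at a time. Each step gives a row sum with at most $k$ terms omitted. Hence
$$(1-1/\Lambda-k/d)^k\le\sum_\phi\bar A_\phi^2\le(1+1/\Lambda)^k.$$
Both bounds tend to $1$, which proves the norm bound.

**3. Connectivity.** A center contains $G(n,p)$, so it is disconnected with probability at most $\sum_{1\le i\le n/2}(ne^{-np/2})^i\le z^{-4}$. There are at most $z$ centers. ∎

### A.4 Proof of Theorem 4.1 (Polynomial-Time Learning)

**1. Bias analysis.** Fix the centers and $g$, and suppose a sample comes from $A_j$. Average (3) over the independent colorings. Each $\hat\psi_T^{(i)}(v)$ is then replaced by the sum over all embeddings, without the factor $1/\kappa$. The resulting polynomials have degree at most $2m+2=J$ in each variable. By Theorem 4.2, their expectations are their values at $(A_j,\mathbf 1)$. Averaging over $j$ shows that (3) is unbiased for (1).

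**2. Variance analysis.** Fix $g$ with $\|g\|\le z$ and the index $j$, and now also average over the centers. The variables $W_e$ are independent of each other, of $\xi$, and of the colorings.

For $e\notin\mathcal H$, we have $\mathbb EW_e=p$ and
$$\mathbb P(W_e\ne0)\le\mathbb E|Y_e-q|\le2p.$$
So for every integer $l\ge2$,
$$\mathbb E|W_e-p|^l\le2p(R+1)^l+p^l\le\big(3(R+1)\big)^l\,d/n .$$
Also $|W_e-p|\le R+1$ for every $e$. Thus $\bar W$ satisfies the hypotheses of Lemma A.1 with $B=3(R+1)$.

Given $\xi$ and the colorings, $\hat\psi_T^{(i)}(v)$ is a linear combination of the $\bar W_\phi$, with coefficients of modulus at most $e^{k+1}R^k$. Part (a) of the lemma, with $h=4m+2$, gives
$$\big\|\hat\psi_T^{(i)}(v)\big\|_{L^h}\le\Gamma:=2e\sqrt h\,(eRB)^k,\qquad\log\Gamma=O\big(\log\Lambda\cdot\log(2/\beta)\big).$$

Each entry of (3) is a sum of at most $n^2K$ terms. Each term is bounded by $R^3z$ times a product of at most $2m+1$ such factors. By Hölder's inequality, each entry has $L^2$ norm at most $n^2KR^3z\,\Gamma^{2m+1}$. There are at most $4K^{2m}$ entries. Since $m\log\Lambda=O(\Lambda)$, the sum of their second moments is at most $z^{O(\log(2/\beta))}$.

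Given the centers, the $N$ statistics are independent and unbiased. The expected total squared error of their averages is therefore at most $z^{O(\log(2/\beta))}/N$. For large $C_1$ this is at most $z^{-42}$. Taking real parts and symmetrizing do not increase the error. By Markov's inequality, with probability at least $1-z^{-2}$,
$$\text{all four estimates are within }z^{-20}\text{ of (1) in Frobenius norm.}\tag{5}$$

**3. Near orthogonality.** Assume the conclusion of Theorem 4.3. Put $a_x=\|\Psi_x\|$, so that $z^{-1}\le2^{-m}\le a_x^2\le2^m\le z$. Let $\mathbf E$ have columns $\Psi_x/a_x$. Distinct columns have inner product at most $(2/\Lambda)^m\le z^{-23}$ in absolute value. Hence $\|\mathbf E^\top\mathbf E-I\|\le z^{-22}$. The polar decomposition gives a matrix $\mathbf U$ with orthonormal columns $u_x$ and $\|\mathbf E-\mathbf U\|\le z^{-22}$.

Set $\lambda_x=w_xa_x^2\,g^\top\psi(x)$. Then
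$$\boldsymbol\mu=\mathbf E\,(w_xa_x)_x,\qquad\mathbf S=\mathbf E\,\mathrm{diag}(w_xa_x^2)\,\mathbf E^\top,$$
$$\mathbf S_g=\mathbf E\,\mathrm{diag}(\lambda_x)\,\mathbf E^\top,\qquad\mathbf C=\mathbf E\,(w_xa_xa_yA_{xy})_{x,y}\,\mathbf E^\top .$$
We have $\|g\|\le z/2$ except with probability $4K/z^2$. On that event, the four inner arrays have norm at most $z^2$. By (5), each estimate is then within $4z^{-20}$ of the corresponding expression with $\mathbf U$ in place of $\mathbf E$.

**4. Eigenvalue gaps.** For $x\ne y$, the squared distance from $\psi(x)$ to the line through $\psi(y)$ is at least $1/2-2/\Lambda^2\ge1/4$. Also $w_xa_x^2\ge z^{-2}$. Given the centers, both $\lambda_x$ and $\lambda_x-\lambda_y$ are therefore centered Gaussians with standard deviation at least $z^{-2}/2$. Each has absolute value below $z^{-6}$ with probability at most $2z^{-4}$. So with probability at least $1-2z^{-2}$, the $\lambda_x$ are at least $z^{-6}$ apart from each other and from zero.

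By Weyl's inequality, Step 2 of the algorithm selects exactly one eigenvector $\hat e_x$ for each $x\in\mathcal X$. The Davis–Kahan theorem (Yu et al., 2015, Corollary 1) bounds the change in a unit eigenvector by $2^{3/2}$ times the norm of the perturbation divided by the eigenvalue gap. With a suitable choice of signs,
$$\|\hat e_x-u_x\|\le2^{3/2}\cdot4z^{-20}/z^{-6}\le z^{-13}.$$
The signs do not affect the output.

**5. Edges and weights.** It follows that, with errors of at most $z^{-10}$,
$$\hat e_x^\top\hat{\mathbf C}\hat e_y\approx w_xa_xa_yA_{xy},\qquad\hat e_x^\top\hat{\boldsymbol\mu}\approx w_xa_x,\qquad\hat e_x^\top\hat{\mathbf S}\hat e_x\approx w_xa_x^2 .$$
Every nonzero quantity on the right is at least $z^{-2}$. Thresholding at $z^{-3}$ thus recovers $A$ exactly, and its components are the centers.

The ratio in Step 4 of the algorithm equals $w_x(1+O(z^{-8}))$. After normalization, $\sum_j|\hat w_j-w_j|=O(z^{-8})\le\varepsilon$. The mixtures $\hat f$ and $f^*$ have the same components, which gives the $L_1$ bound. The total failure probability is $O(K/z^2)\le1/n$. Section 3.4 gives the running time. ∎

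### A.5 Proof of Theorem 4.4 (Optimality of the Exponent)

We use the following form of the cluster expansion (Kotecký and Preiss, 1986; Friedli and Velenik, 2017, Chapter 5, in particular Theorem 5.4).

> Take a finite set of polymers with a symmetric, reflexive incompatibility relation $\nsim$. Let $Z=\sum_{\mathcal I}\prod_{\gamma\in\mathcal I}y_\gamma$, summed over pairwise compatible sets $\mathcal I$. In the Taylor series of $\log Z$, the coefficient of a monomial depends only on the multiplicities and incompatibilities of its polymers. It vanishes unless their incompatibility graph is connected. Suppose that $u_\gamma\ge0$ and $a(\gamma)>0$ satisfy $\sum_{\gamma'\nsim\gamma}u_{\gamma'}e^{a(\gamma')}\le a(\gamma)$ for all $\gamma$. Then the absolute values of all terms of the series at $y=u$ sum to at most $\sum_\gamma u_\gamma e^{a(\gamma)}$.

Let $P_A$ be the law of the unlabeled graph obtained by keeping each edge of $A$ independently with probability $s$. Put $\lambda=s/(1-s)$.

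**Lemma A.2.** *Let $A,A'$ be graphs on $n$ nodes with maximum degree at most $D$. Suppose they contain equally many copies of each connected graph with at most $L$ edges, where $L\ge1$. If $41D\lambda\le1$, then*
$$\mathrm{TV}(P_A,P_{A'})\le2n(41D\lambda)^L .$$

*Proof.* Take as polymers the nonempty connected edge sets $\gamma$ of $A$. Two polymers are incompatible if they share a node. Substitute $y_\gamma=\lambda^{|\gamma|}x_{[\gamma]}$, with one indeterminate for each isomorphism type, and call the resulting polynomial $Z_A(x)$. The coefficients of $Z_A(x)/(1+\lambda)^{|E(A)|}$ are exactly the probabilities under $P_A$. The normalizing factor is the same for $A'$, since $L\ge1$.

Let $a(\gamma)=|V(\gamma)|\le2|\gamma|$ and $u_\gamma=(41D)^{-|\gamma|}$. A given node lies in at most $(eD)^j$ connected subgraphs with $j$ edges. Hence
$$\sum_{\gamma\ni v}u_\gamma e^{a(\gamma)}\le\sum_{j\ge1}(e^3/41)^j\le1 .$$
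The convergence condition holds, and the total absolute sum at $u$ is at most $n$.

Define the size of a monomial as the total number of edges in its polymers, counted with multiplicity. A contributing monomial of size at most $L$ has as its union a connected subgraph $F$ with at most $L$ edges. After substitution, the sum of these monomials with union $F$ depends only on the isomorphism type of $F$. These terms therefore agree in $\log Z_A$ and $\log Z_{A'}$.

Let $\|\cdot\|_1$ be the sum of the absolute coefficients of a power series in $x$. This norm is submultiplicative. In each logarithm, the terms of size greater than $L$ have norm at most $n(41D\lambda)^L$. So $Z_A=Z_{A'}\exp(\Theta)$ with $\|\Theta\|_1\le2n(41D\lambda)^L$. Consequently,
$$2\,\mathrm{TV}(P_A,P_{A'})\le\|\exp(\Theta)-1\|_1\le e^{\|\Theta\|_1}-1 .$$
This is at most $2\|\Theta\|_1$ if $\|\Theta\|_1\le1$. Otherwise the claim is trivial. ∎

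*Proof of Theorem 4.4.*

**1. Reduction to deletions.** Set $s=\rho/(1-q)\le2\rho$. Given a sample from $P_A$, switch on each pair with probability $q$, and then keep each node with probability $\eta$. The result has law $\mathsf Q(\cdot\mid A)$. It suffices to prove the bound for samples from $P_A$.

**2. Small subgraphs carry little information.** Let $L=\lfloor(\log n)/10\rfloor$ and $\chi=\lceil\sqrt{\log n}\,\rceil$. Call $A$ *good* if:

- its maximum degree is at most $4d$;
- it has at least $nd/4$ edges;
- each connected subgraph with at most $L$ edges is a spanning tree plus fewer than $\chi$ further edges.

The first two conditions hold with probability $1-o(1)$ by Chernoff's bound. The third fails with probability at most
$$\sum_{v\le L+1}\binom nv v^{v-2}v^{2\chi}p^{v-1+\chi}\le(L+1)\,en\,(2ed)^L\big((L+1)^2p\big)^\chi=o(1).$$
The last step uses $L\log(2ed)\le(0.1+o(1))\log^{3/2}n$ and $(L+1)^2p\le n^{-1/2}$.

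The *profile* of $A$ is its list of counts of connected graphs with between $1$ and $L$ edges. In good graphs, only $4^{L+1}(L+1)^{2\chi}\le\sqrt n$ types can occur. Each count is at most $n^{2L}$, so good graphs have at most $e^n$ profiles. On the other hand, each good isomorphism class has probability at most $n!\,p^{nd/4}\le e^{-2n}$.

**3. The samples reveal little beyond the profile.** Choose a good representative $A^\circ$ of each profile. For large $n$,
$$41\cdot4d\cdot\lambda\le656\,d\rho\le\rho^{1/2}.$$
By Lemma A.2, replacing $N$ samples from a good $A$ by $N$ samples from its representative changes the probability of any event by at most $2Nn\rho^{L/2}$.

After this replacement, the law of the output depends only on the profile. Each profile then contributes at most $e^{-2n}$ to the success probability. The original success probability is therefore at most
$$o(1)+e^{-n}+2Nn\rho^{L/2}.$$
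For this to reach $1/2$, we need $N\ge\rho^{-L/2}/(5n)$. Since $\log(1/\rho)\to\infty$, this is at least $n^{\log(1/\rho)/25}$ for large $n$. ∎

### A.6 Proof of Theorem 4.5 (Failure of Data-Centered KDE)

Let $\delta=(\rho-\rho^3)/11$, and recall that $m_0=(n-1)d/2$. Fix graphs $Y,G'$ with $\langle G',G'\rangle\le2$, and let $G$ be a labeled draw from $\mathsf Q_\tau(\cdot\mid Y)$.

For each $\pi$, we have $\mathbb E\langle G,\pi G'\rangle=\tau\langle Y,\pi G'\rangle$. After centering, $m_0\langle G,\pi G'\rangle$ is a sum of independent terms bounded by $1$, with total variance at most $2m_0$. Bernstein's inequality and a union bound over $\pi$ give
$$\mathbb P\big(|\mathrm{ov}(G,G')-\tau\,\mathrm{ov}(Y,G')|>\delta\big)\le2\,n!\,e^{-\delta^2m_0/5}.\tag{6}$$
Choose $c$ small and $C$ large, so that $N$ times this bound tends to zero.

Each of $A,Y_1,\dots,Y_N$ is marginally $G(n,p)$. Also $\mathrm{ov}(G,G)=\langle G,G\rangle$ by Cauchy–Schwarz. By Chernoff's bound and (6), with probability $1-o(1)$, all $i$ satisfy
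$$|\mathrm{ov}(A,A)-1|\le\delta,\qquad|\mathrm{ov}(Y_i,Y_i)-1|\le\delta,\qquad|\mathrm{ov}(Y_i,A)-\rho|\le2\delta .$$
Fix such data, and define the isomorphism-invariant set
$$\mathcal S=\big\{G:\ \mathrm{ov}(G,A)\ge\rho-2\delta,\ \ \mathrm{ov}(G,Y_i)\le\rho^2+3\delta\text{ for all }i\big\}.$$
By (6), $f^*(\mathcal S)=1-o(1)$.

Again by (6), a draw from $\mathsf Q_\tau(\cdot\mid Y_i)$ satisfies
$$\mathrm{ov}(G,Y_i)\ge\tau-2\delta,\qquad\mathrm{ov}(G,A)\le\tau\rho+3\delta$$
with probability $1-o(1)$, uniformly in $i$ and $\tau$. If such a graph lay in $\mathcal S$, we would have $\tau\le\rho^2+5\delta$, and then $\rho-2\delta\le\rho^3+8\delta$. This contradicts the choice of $\delta$. Hence every mixture satisfies $\tilde f(\mathcal S)=o(1)$. ∎

### A.7 Proof of Corollary 4.6 (Anomaly Detection)

Mao et al. (2023) prove the following. Consider two $G(n,p)$ graphs with $p\le1/2$ and constant edge correlation $\rho>\sqrt\alpha$. If $np(p+\rho(1-p))\ge(1+c)\log n$ for a constant $c>0$, a polynomial-time algorithm finds their hidden matching with probability $1-o(1)$.

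Relabel each learned center uniformly at random, and run this algorithm between it and the test graph $G$. Accept if some returned matching $\pi$ has $\langle G,\pi\hat A_j\rangle\ge\rho-\delta$.

When Theorem 4.1 succeeds, acceptance implies $\max_j\mathrm{ov}(G,A_j)\ge\rho-\delta$. A fresh sample and its own center form a pair with correlation $\rho$, so their matching is found with probability $1-o(1)$. Under that matching, the inner product converges to $\rho$ in probability, since it has mean $\rho$ and variance $O(1/m_0)$. ∎

## Discussion of Limitations and Future Work

**Scope of the model.** The centers must contain random edges of polylogarithmic or larger average degree, and these edges dominate the base graphs. Constant-degree graphs, including typical molecules, are not covered. We assume that the kernel parameters are known, and we do not use node attributes.

**Computation.** The constants $C_0,C_1,n_0$ are large and have not been optimized. The results are theoretical, and we report no experiments. The learned density has an explicit description and can be sampled efficiently. Scoring one test graph against it is a separate problem, closely related to correlation detection, and Corollary 4.6 treats it only above Otter's threshold.
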